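# An Exact α-Theorem for Secant Type Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** To an analytic map between Banach spaces and two starting points we attach four numbers: the invariant γ at the starting point that is used again in the second step, and the sides of the triangle formed by the two points and the first secant iterate. We give a condition on these numbers under which the map has a zero and the Regula Falsi and secant methods converge to it. The condition cannot be weakened in the class of all Banach spaces. Whenever it fails, some real polynomial map in dimension at most three has the same data and no zero. Whenever it holds, our majorizing sequences are attained at every step. The condition is strictly weaker than the hypotheses of the two main α-theorems of Yakoubsohn (1999). We also show that his secant α-theorem is false as stated.

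*Key Words:* α-theory; secant method; Regula Falsi; point estimates; optimal convergence region.

*Contents.* 0. Introduction and main results. 1. The universal function. 2. Point estimates on the initial triangle. 3. Proof of the α-theorem. 4. Extremal maps. 5. Comparison with the earlier α-theorems. 6. Miscellaneous.

## 0. INTRODUCTION AND MAIN RESULTS

Let $E$ and $F$ be Banach spaces over $\mathbb K=\mathbb R$ or $\mathbb C$, and let $f$ be an analytic map from a ball of $E$ into $F$. An α-theorem certifies a zero of $f$, and the convergence of an iteration towards it, from data at the starting points. For Newton's method such a theorem is due to Smale [8], and its best constant $3-2\sqrt2$ to Wang and Han [9]. Yakoubsohn [10] carried the theory over to methods based on the divided difference

$$[z,w]f=\int_0^1Df(w+s(z-w))\,ds .$$

Our purpose is to find the exact region of validity of an α-theorem for these methods.

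Let $x_0,x_1$ be such that $[x_1,x_0]f$ is invertible, and put

$$x_2=x_0-([x_1,x_0]f)^{-1}f(x_0)=x_1-([x_1,x_0]f)^{-1}f(x_1),$$

$$d=\|x_1-x_0\|,\qquad \beta_0=\|x_2-x_0\|,\qquad \beta_1=\|x_2-x_1\| .$$

We assume $\beta_0,\beta_1>0$, since otherwise a starting point is a zero. The data are called *aligned* if $\beta_0=d+\beta_1$. As in [10], there are two normalizations:

- Case I: $A=Df(x_0)$, assumed invertible.
- Case II: $A=[x_1,x_0]f$.

Let $\gamma>0$ be an upper bound for

$$\gamma(f,A,x_0)=\sup_{k\ge2}\left\|\frac{A^{-1}D^kf(x_0)}{k!}\right\|^{1/(k-1)},$$

where the norm is that of multilinear maps. We assume that $f$ is the sum of its Taylor series in the open ball $B(x_0,1/\gamma)$.

DEFINITION. A *secant type sequence* is a sequence

$$x_{k+1}=x_k-([x_k,x_{j(k)}]f)^{-1}f(x_k),\qquad k\ge2,$$

with $j(k)\in\{0,2,3,\dots,k\}$. For aligned data, $j(k)=1$ is also allowed.

The choice $j(k)=0$ is Regula Falsi. The choice $j(2)=0$ and $j(k)=k-1$ for $k\ge3$ is the ordinary secant method, with the points in the order $x_1,x_0,x_2,x_3,\dots$. Thus, for the secant method, $\gamma$ is measured at the second starting point. Theorem 0.3 shows that this matters.

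**Earlier results.** Put

$$r=\beta_0-\beta_1,\qquad b=\frac{1-2\gamma r}{1-\gamma r}\,\beta_0,$$

and let $\theta$ be the smaller root of $b-2t+t/(1-\gamma t)$. The secant theorem [10, Theorem 0.2] is stated in Case I under the hypotheses

$$0\le r\le\theta,\qquad 0\le\gamma b\le\frac{13-3\sqrt{17}}4 . \tag{Y}$$

The Regula Falsi theorem [10, Theorem 0.1] is stated in Case II under (Y) and $\gamma d\theta\le r$. Versions with $\gamma b<3-2\sqrt2$ and $2\gamma d<1$ are given in [10, Theorems 3.1 and 4.1]. All of them require $\beta_1\le\beta_0$. Moreover, their proofs bound $f(x_2)$ by means of the inequality $d\le r$, which is true only for aligned data.

For divided differences with Lipschitz constant $M$, the classical condition is $Md+2\sqrt{M\beta_0}\le1$; see Dennis [4], Potra [6], and Potra and Pták [7]. It uses two sides of the triangle $x_0x_1x_2$. Argyros and his coauthors [1–3] refine it with further constants, such as center-Lipschitz constants or Lipschitz constants on restricted regions. We use all three sides of the triangle, and no information beyond $\gamma$.

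**The criterion.** Write $\Delta a_j=a_{j+1}-a_j$ and $0^0=1$. A real sequence $(a_0,\dots,a_k)$ is called *admissible* if

$$|\Delta^la_j|\le d^j\beta_1^l\beta_0^{k-j-l}\qquad(j,l\ge0,\ j+l\le k).$$

For $n\ge1$ define

$$\omega_n=\min\Big(\beta_1\sum_{i=0}^{n-1}d^i\beta_0^{n-1-i},\ d^n+\beta_0^n\Big),$$

$$\nu_n=\max\{a_0-a_n:\ (a_0,\dots,a_{n+1})\text{ admissible}\}.$$

When $\gamma d<1$ and $\gamma\beta_0<1$, put

$$\Omega=\sum_{n\ge1}\gamma^n\omega_n,\qquad \eta=\sum_{n\ge1}\gamma^n\nu_n,\qquad 
\kappa=\begin{cases}\gamma\beta_0/(1-\gamma\beta_0)&\text{in Case I,}\\ \Omega&\text{in Case II,}\end{cases}$$

$$\alpha=\gamma\big(\eta+(1-\kappa)\beta_0\big),\qquad c=1-\kappa+\frac1{1-\gamma\beta_0}.$$

Our condition is

$$\gamma d<1,\qquad\gamma\beta_0<1,\qquad c(1-\gamma\beta_0)^2>1,\qquad \alpha\le(\sqrt c-1)^2 . \tag{C}$$

In Case I we have $c=2$, so the last inequality reads $\alpha\le3-2\sqrt2$. Under (C), the function $h(t)=\alpha/\gamma-ct+t/(1-\gamma t)$ has the roots

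$$t_\pm=\frac{c-1+\alpha\pm\sqrt{(c-1+\alpha)^2-4c\alpha}}{2c\gamma},\qquad \beta_0<t_-\le t_+<1/\gamma .$$

Let $t_0=0$ and $t_2=\beta_0$, let $t_1=d$ for aligned data, and let

$$t_{k+1}=t_k-\frac{h(t_k)}{[t_k,t_{j(k)}]h},\qquad k\ge2 .$$

**α-THEOREM 0.1.** *Suppose that* (C) *holds.*

(1) *The map $f$ has a zero $\zeta$ with $\|\zeta-x_2\|\le t_--\beta_0$, and no other zero in $B(x_0,t_+)$.*

(2) *Every secant type sequence is well defined and converges to $\zeta$. For $k\ge2$,*

$$\|x_{k+1}-x_k\|\le t_{k+1}-t_k,\qquad\|x_k-\zeta\|\le t_--t_k .$$

(3) *Suppose $\alpha<(\sqrt c-1)^2$, and put*

$$q(t)=\frac{(1-\gamma t_+)(t_--t)}{(1-\gamma t_-)(t_+-t)},\qquad q_0=q(0),\qquad q_2=q(\beta_0).$$

*Then $0<q_2<q_0<1$, and for $k\ge2$,*

$$\|x_k-\zeta\|\le(t_--\beta_0)\times\begin{cases}q_0^{\,k-2}&\text{for Regula Falsi,}\\ q_2^{\,n_{k-1}-1}q_0^{\,n_{k-2}}&\text{for the secant method,}\end{cases}$$

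*where $n_0=0$, $n_1=1$ and $n_{k+1}=n_k+n_{k-1}$.*

*The theorem remains true if $\eta$ and $\kappa$ are replaced throughout by upper bounds.*

The next result is its converse.

**THEOREM 0.2.** *Fix $\mathbb K$, one of the two cases, and numbers $\gamma,\beta_0,\beta_1>0$ and $d$ with $|\beta_0-\beta_1|\le d\le\beta_0+\beta_1$. There are a normed space $E=F$ of dimension at most three, a map $f$, and points $x_0,x_1$ which have exactly these data and the following properties.*

(1) *If* (C) *holds, $f$ is analytic in $B(x_0,1/\gamma)$ and has zeros at distances $t_-$ and $t_+$ from $x_0$. All the inequalities in Theorem* 0.1(2) *are equalities, for every secant type sequence.*

(2) *If* (C) *fails, $f$ is a polynomial map, and no secant type sequence converges to a zero of $f$. If moreover $\mathbb K=\mathbb R$, then $f$ has no zero in $E$.*

So no test based on $(\gamma,d,\beta_0,\beta_1)$ and valid in all real Banach spaces can certify a zero outside (C), whatever iteration it uses. This includes the tests obtained from Kantorovich type theorems by bounding their constants in terms of these data. We make no claim of necessity for a prescribed norm, such as a Euclidean one.

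Each $\nu_n$ is the value of a finite linear program. One can apply Theorem 0.1 without solving these programs.

**PROPOSITION 0.1.** *If $\gamma d<1$ and $\gamma\beta_0<1$, then $\eta\le\beta_0\Omega$ and*

$$\Omega\le\min\left(\frac{\gamma\beta_1}{(1-\gamma d)(1-\gamma\beta_0)},\ \ \gamma\beta_1+\frac{(\gamma d)^2}{1-\gamma d}+\frac{(\gamma\beta_0)^2}{1-\gamma\beta_0}\right).$$

*In Case* II *we therefore have $\alpha\le\gamma\beta_0$. These three inequalities are equalities if $\beta_1=|d-\beta_0|$ or $\beta_1\ge\max(d,\beta_0)$.*

**COROLLARY 0.1.** *In Case* II, *condition* (C) *holds for every possible value of $\beta_1$ if and only if*

$$\gamma d<1\qquad\text{and}\qquad\big(1+\sqrt{\gamma\beta_0}\big)^2+\frac1{1-\gamma d}\le3 .$$

For $d=0$ this is the condition $\gamma\beta_0\le3-2\sqrt2$ of [9]. We finally compare (C) with [10].

**THEOREM 0.3.** (1) *The hypotheses of* [10, Theorem 0.2] *imply* (C) *in Case* I. *Those of* [10, Theorem 0.1] *imply* (C) *in Case* II. *In both cases $\alpha<(\sqrt c-1)^2$.*

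(2) *Some real polynomial map satisfies the hypotheses of* [10, Theorem 4.1] *and has no zero.*

(3) *Some real polynomial map satisfies the hypotheses of* [10, Theorem 0.2], *while its secant sequence in the order $x_0,x_1,x_2,\dots$ is not well defined.*

The implications in (1) cannot be reversed, since (C) allows $\beta_1>\beta_0$. For aligned data, Theorem 0.1 recovers the secant theorem of [10] and strictly improves the Regula Falsi theorem (Remark 5.1). For other data the radius $t_-$ can exceed the radius $\theta$ announced in [10]; by Theorem 0.2 it cannot be lowered.

Section 6 contains two extensions. For Lipschitz divided differences, the classical condition is replaced by the exact condition $\sqrt{M\beta_0}+\sqrt{M\beta_1}\le1$. We also prove the α-theorem for the coordinatewise divided difference, with $\gamma$ computed from ordered Taylor coefficients.

The convergence proof follows the majorant method of Kantorovich, as in [10]. The new ingredients are the exact estimates of Section 2 and the maps of Section 4, which attain all these estimates at once.

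## 1. THE UNIVERSAL FUNCTION

From now on we write $\beta=\beta_0$ and $\delta=\beta_1$. To treat polynomials as well, we let $K\in\{2,4,6,\dots\}\cup\{\infty\}$ and put

$$\varphi(t)=\sum_{k=2}^K\gamma^{k-1}t^k,\qquad\psi(t)=[t,0]\varphi=\sum_{n=1}^{K-1}(\gamma t)^n .$$

The Introduction corresponds to $K=\infty$. In that case we put $R=1/\gamma$ and assume $d,\beta<R$. For finite $K$ we put $R=\infty$ and restrict the sums defining $\Omega$ and $\eta$ to $n\le K-1$. We take $\kappa=\psi(\beta)$ in Case I and $\kappa=\Omega$ in Case II. Lemma 2.3 below shows that $0<\eta<\infty$.

The function $\varphi$ is strictly convex on $(-R,R)$. This is clear if $K=\infty$ or $t\ge0$. For finite $K$ and $s>0$, $\varphi''(-s)$ is a Taylor polynomial of even degree of $2\gamma/(1+\gamma s)^3$. The odd derivatives of this positive function are negative, so the polynomial lies above it.

The universal function is

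$$h(t)=\eta+(1-\kappa)\beta-(1-\kappa+\psi(\beta))\,t+\varphi(t).$$

For $K=\infty$ it is the function $h$ of the Introduction. Put

$$m=\kappa+\varphi'(\beta)-\psi(\beta)>0,\qquad\rho(\tau)=\varphi(\beta+\tau)-\varphi(\beta)-\tau\varphi'(\beta)\ge0 .$$

Then

$$1+[t,s]h=\kappa+[t,s]\varphi-\psi(\beta), \tag{1}$$

$$h(\beta+\tau)=\eta-(1-m)\tau+\rho(\tau). \tag{2}$$

**LEMMA 1.1.** *For $K=\infty$, condition* (C) *holds if and only if $h$ has a zero in $(\beta,R)$.*

*Proof.* The function $h$ is strictly convex, $h(\beta)=\eta>0$, and $h(t)\to\infty$ as $t\to R$. So it has a zero in $(\beta,R)$ exactly when $h'(\beta)<0$ and $\min h\le0$. We have $h'(t)=-c+(1-\gamma t)^{-2}$. If $h'(\beta)<0$, the minimum is reached at $\gamma t=1-1/\sqrt c$ and equals $(\alpha-(\sqrt c-1)^2)/\gamma$. ∎

**PROPOSITION 1.1.** *Suppose that $h$ has zeros $t_-\le t_+$ in $(\beta,R)$. Then $(t_k)_{k\ge2}$ increases to $t_-$. If $K=\infty$ and $t_-<t_+$, then for $k\ge2$,*

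$$q(t_{k+1})=q(t_k)\,q(t_{j(k)}),\qquad t_--t_k\le(t_--\beta)\,q(t_k)/q_2 .$$

*Proof.* On $[0,t_-)$ the function $h$ is positive and decreasing. For $0\le s\le t<t_-$, strict convexity gives $[t,s]h<[t_-,t]h<0$. Hence $t'=t-h(t)/[t,s]h$ lies in $(t,t_-)$. So $(t_k)$ increases and is bounded by $t_-$. Since $h(t_k)\le|h'(0)|(t_{k+1}-t_k)\to0$, its limit is $t_-$.

The product formula is the computation of [10, Section 1]. For $K=\infty$, Newton's interpolation formula gives

$$t_\pm-t'=-\frac{\gamma\,(t_\pm-t)(t_\pm-s)}{(1-\gamma t_\pm)(1-\gamma t)(1-\gamma s)\,[t,s]h}.$$

Dividing one of these identities by the other yields $q(t')=q(t)q(s)$. The last assertion follows from $t_+-t_k\le t_+-\beta$. ∎

## 2. POINT ESTIMATES ON THE INITIAL TRIANGLE

We translate $x_0$ to $0$ and replace $f$ by $A^{-1}f$, which does not affect the iterations. Write $x=x_1$ and $y=x_2$. Then

$$f(z)=f(0)+Lz-g(z),\qquad g(z)=\sum_{k=2}^KG_k(z^k),\qquad\|G_k\|\le\gamma^{k-1},$$

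where $G_k$ is symmetric and $k$-linear, and $z^k$ denotes $k$ copies of $z$. Termwise integration gives

$$[z,w]f=L-[z,w]g,\qquad([z,w]g)\,v=\sum_{k=2}^K\sum_{j=0}^{k-1}G_k(z^j,v,w^{k-1-j}). \tag{3}$$

Put $\Psi(z)=[z,0]g$. We have $L=I$ in Case I and $L=I+\Psi(x)$ in Case II. In both cases $f(0)=-(L-\Psi(x))y$. Therefore

$$f(y)=(\Psi(x)-\Psi(y))\,y=\sum_{k=2}^K\big(G_k(x^{k-1},y)-G_k(y^k)\big). \tag{4}$$

**LEMMA 2.1.** *Suppose $\|z\|\le t$, $\|z'-z\|\le t'-t$, $\|w\|\le s$ and $\|w'-w\|\le s'-s$, with $t',s'<R$. Then*

$$\|[z',w']f-[z,w]f\|\le[t',s']\varphi-[t,s]\varphi .$$

*Proof.* Substitute $z'=z+(z'-z)$ and $w'=w+(w'-w)$ in (3) and expand. The term with indices $k,j$ contributes at most $\gamma^{k-1}(t'^js'^{k-1-j}-t^js^{k-1-j})$. ∎

**LEMMA 2.2.** *We have $\|I-[y,0]f\|\le\kappa$ and $\|f(y)\|\le\eta$.*

*Proof.* In Case I, $I-[y,0]f=\Psi(y)$ has norm at most $\psi(\beta)$. In Case II, $I-[y,0]f=\Psi(y)-\Psi(x)$. For $\|v\|\le1$ we can bound $G_{n+1}(y^n,v)-G_{n+1}(x^n,v)$ by changing one argument at a time, or by bounding the two terms separately. The smaller of the two bounds is $\gamma^n\omega_n$. Summing over $n$ gives $\Omega$.

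Next let $u$ be a linear functional of norm one, and put

$$a_j=\gamma^{-n}\,\mathrm{Re}\,u\big(G_{n+1}(x^j,y^{n+1-j})\big).$$

By symmetry,

$$\Delta^la_j=\gamma^{-n}\,\mathrm{Re}\,u\big(G_{n+1}(x^j,(x-y)^l,y^{n+1-j-l})\big).$$

So $(a_j)$ is admissible, and $a_0-a_n\le\nu_n$. Taking the supremum over $u$ and using (4), we get $\|f(y)\|\le\eta$. ∎

We now introduce the space on which these bounds are attained. If $d>0$, let $V=\mathbb K^2$, with basis $X,Y$ and norm

$$\|v\|=\min\{d|\xi_1|+\beta|\xi_2|+\delta|\xi_3|:\ v=\xi_1X+\xi_2Y+\xi_3(X-Y)\}.$$

This is the Arens–Eells, or Lipschitz-free, space of the triangle. If $d=0$, then $\delta=\beta$, and we take $V=\mathbb KY$ with $X=0$ and $\|Y\|=\beta$. The triangle inequalities between $d,\beta,\delta$ give

$$\|X\|=d,\qquad\|Y\|=\beta,\qquad\|X-Y\|=\delta .$$

By the definition of the norm, a bound on a multilinear form need only be checked on tuples taken from $\{X,Y,X-Y\}$. Hence a real sequence $(a_0,\dots,a_k)$ is admissible if and only if $a_j=P(X^j,Y^{k-j})$ for some symmetric $k$-linear form $P$ on $V$ with $\|P\|\le1$.

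**LEMMA 2.3.** (1) *For each $n\ge1$ there is a symmetric $n$-linear form $Q_n$ on $V$, with real coefficients, such that*

$$\|Q_n\|\le1,\qquad Q_n(Y^n)=\beta^n,\qquad Q_n(X^n)=\beta^n-\omega_n .$$

*The form $\ell=Q_1$ satisfies $\ell(X)=\beta-\delta$. For aligned data, $Q_n=\ell^{\otimes n}$.*

(2) *We have $\beta|d^n-\beta^n|\le\nu_n\le\beta\omega_n$. Moreover, $\nu_n=\beta\omega_n$ if $n=1$, if $\delta=|d-\beta|$, or if $\delta\ge\max(d,\beta)$.*

*Proof.* (1) For $0\le j\le n$ put

$$S_j=\sum_{i<j}d^i\beta^{n-1-i},\qquad a_j=\beta^n-\omega_nS_j/S_n .$$

For $l\ge1$ we have

$$\Delta^la_j=-(\omega_n/S_n)(d-\beta)^{l-1}d^j\beta^{n-j-l}.$$

This satisfies the required bound, because $\omega_n/S_n\le\delta$ and $|d-\beta|\le\delta$.

It remains to check $|a_j|\le d^j\beta^{n-j}$. Both $a_j$ and $d^j\beta^{n-j}=\beta^n+(d-\beta)S_j$ are affine functions of $S_j\in[0,S_n]$. So it suffices to consider $j=0$, which is trivial, and $j=n$. There the claim is $|d^n-\beta^n|\le\omega_n\le d^n+\beta^n$, which holds since $|d^n-\beta^n|=|d-\beta|S_n$.

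Thus $(a_j)$ is admissible and defines $Q_n$. We have $\omega_1=\delta$. For aligned data, $\omega_n=(\beta-d)S_n$, so $a_j=d^j\beta^{n-j}$ and $Q_n=\ell^{\otimes n}$.

(2) The sequences $\pm(d^j\beta^{n+1-j})_j$ are admissible, which gives the lower bound. The upper bound follows from $a_0-a_n\le\sum_{j<n}|\Delta a_j|$ and $a_0-a_n\le|a_0|+|a_n|$. The two bounds agree if $\delta=|d-\beta|$. For $n=1$, the form $\ell\otimes\ell$ attains the upper bound.

Finally let $\delta\ge\max(d,\beta)$, $d>0$ and $n\ge2$. Put $\hat X=X/d$ and $\hat Y=Y/\beta$. Define a symmetric form $P$ by $P(\hat X^j,\hat Y^{n+1-j})=\hat a_j$, where

$$\hat a_j=1-2j/n\quad(0\le j\le n),\qquad\hat a_{n+1}=-1 .$$

All differences of positive order of $(\hat a_j)$ belong to $\{0,\pm2/n\}$. So $|P|\le1$ on tuples taken from $\{\hat X,\hat Y,\hat X-\hat Y\}$. The vector $(X-Y)/\delta=(d/\delta)\hat X-(\beta/\delta)\hat Y$ is a convex combination of $0$, $\hat X$, $-\hat Y$ and $\hat X-\hat Y$. Hence $\|P\|\le1$, and $\nu_n\ge\beta(\beta^n+d^n)\ge\beta\omega_n$. ∎

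*Proof of Proposition 0.1.* The assertions on $\eta$ and $\alpha$ follow from Lemma 2.3(2). The two bounds on $\Omega$ come from summing either entry of the minimum defining $\omega_n$, with $\omega_1=\delta$. If $\delta=|d-\beta|$, the first entry is the minimum for all $n$. If $\delta\ge\max(d,\beta)$, the second entry is the minimum for all $n\ge2$. ∎

*Proof of Corollary 0.1.* We may assume $\gamma d<1$ and $\gamma\beta<1$, since both conditions imply this. We have $\Omega\le\psi(d)+\psi(\beta)$, and so

$$c\ge3-\frac1{1-\gamma d},\qquad\alpha\le\gamma\beta .$$

Both are equalities when $\delta=d+\beta$, which proves necessity. Conversely, the stated inequality gives $\sqrt c\ge1+\sqrt{\gamma\beta}$ and $\gamma\beta\le3-2\sqrt2$. Hence $\alpha\le(\sqrt c-1)^2$ and $\sqrt c\,(1-\gamma\beta)\ge(1+\sqrt{\gamma\beta})(1-\gamma\beta)>1$. ∎

## 3. PROOF OF THE α-THEOREM

We prove parts (1) and (2) for any $K$ such that $h$ has zeros $t_-\le t_+$ in $(\beta,R)$. By Lemma 1.1 this covers (C). The index $1$ is omitted below unless the data are aligned.

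We show by induction on $k\ge2$ that $x_k$ is defined and that

$$\|x_{i'}-x_i\|\le t_{i'}-t_i\quad(i\le i'\le k),\qquad\|f(x_k)\|\le h(t_k). \tag{5}$$

For $k=2$ this follows from Lemma 2.2, since $h(\beta)=\eta$.

Assume (5), and let $j=j(k)$ and $B=[x_k,x_j]f$. Apply Lemma 2.1 to the pairs $(y,0)$ and $(x_k,x_j)$. With Lemma 2.2 and (1), this gives

$$\|I-B\|\le\kappa+[t_k,t_j]\varphi-\psi(\beta)=1+[t_k,t_j]h<1 .$$

So $B$ is invertible and $\|B^{-1}\|\le-1/[t_k,t_j]h$. Hence $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$, which gives the first part of (5) for $k+1$. Moreover,

$$f(x_{k+1})=([x_{k+1},x_k]f-B)(x_{k+1}-x_k).$$

Lemma 2.1, applied to the pairs $(x_k,x_j)$ and $(x_{k+1},x_k)$, yields

$$\|f(x_{k+1})\|\le\big([t_{k+1},t_k]h-[t_k,t_j]h\big)(t_{k+1}-t_k)=h(t_{k+1}).$$

This completes the induction.

By Proposition 1.1, $(x_k)$ is a Cauchy sequence. Its limit $\zeta$ satisfies $f(\zeta)=0$ and $\|x_k-\zeta\|\le t_--t_k$.

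Let $z$ be a zero with $s=\|z\|<t_+$. As above,

$$\|I-[\zeta,z]f\|\le1+[t_-,s]h<1+[t_-,t_+]h=1 .$$

Since $([\zeta,z]f)(\zeta-z)=0$, we obtain $z=\zeta$.

We must still check that $\zeta$ does not depend on the choice of $j(k)$, even when $t_-=t_+$. Let $\zeta'$ be any zero with $\|\zeta'-x_2\|\le t_--t_2$. Then

$$\zeta'-x_{k+1}=B^{-1}(B-[\zeta',x_k]f)(\zeta'-x_k).$$

If $\|\zeta'-x_k\|\le t_--t_k$, Lemma 2.1 gives

$$\|\zeta'-x_{k+1}\|\le\frac{[t_-,t_k]h-[t_k,t_j]h}{-[t_k,t_j]h}\,(t_--t_k)=t_--t_{k+1}.$$

By induction $x_k\to\zeta'$, so $\zeta'=\zeta$. This proves (1) and (2).

For (3), Proposition 1.1 gives $q(t_k)=q_2q_0^{k-2}$ for Regula Falsi and $q(t_k)=q_2^{n_{k-1}}q_0^{n_{k-2}}$ for the secant method. Its last inequality then gives the stated bounds.

The numbers $\eta$ and $\kappa$ entered only through the inequalities of Lemma 2.2. They may therefore be replaced by upper bounds. ∎

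## 4. EXTREMAL MAPS

Let $E=V\oplus\mathbb Ke$, with $\|v+\tau e\|=\|v\|+|\tau|$, and let $\lambda=\min(1,1/m)$. Put $\tilde Q_n=\ell^{\otimes n}$ in Case I and $\tilde Q_n=Q_n$ in Case II. Let $P_k$ be the form on $V$ given by a sequence that attains $\nu_{k-1}$. Thus

$$\|P_k\|\le1,\qquad P_k(Y^k)-P_k(X^{k-1},Y)=\nu_{k-1}.$$

We define a symmetric $k$-linear form $\Gamma_k$ on $E$ by its values on tuples whose entries belong to $V$ or are equal to $e$:

- If no entry is $e$, the value is that of $P_k$.
- If exactly one entry is $e$, the value is that of $\lambda\tilde Q_{k-1}$ on the other entries.
- If at least two entries are $e$, the value is the product of $\ell(v)$ over the entries $v\in V$.

Each of these forms on $V$ has norm at most one, and $\Gamma_k(e^k)=1$. Since $E$ carries the sum norm, $\|\Gamma_k\|=1$.

Put $G_k=\gamma^{k-1}\Gamma_k(\cdot)\,e$, and define $g$ and $\Psi$ as in Section 2. Let $L=I$ in Case I and $L=I+\Psi(X)$ in Case II. The extremal map and its starting points are

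$$f(z)=-(L-\Psi(X))Y+Lz-g(z),\qquad x_0=0,\qquad x_1=X .$$

**LEMMA 4.1.** *This map has the data $(\gamma,d,\beta,\delta)$. The component of $f(v+\tau e)$ in $V$ is $v-Y$, and*

$$f(Y+\tau e)=-\big(\eta-(1-\lambda m)\tau+\rho(\tau)\big)e . \tag{6}$$

*Proof.* In Case II we have $[X,0]f=I$. In Case I we have $Df(0)=I$, and $[X,0]f=I-\Psi(X)$ is block triangular. Its diagonal blocks are the identity of $V$ and the number $1-\lambda\psi(\beta-\delta)$. This number is positive, because strict convexity gives

$$\lambda\,[\beta-\delta,0]\varphi<\lambda\varphi'(\beta)=\lambda m\le1 .$$

So in both cases $A=I$, the operator $[X,0]f$ is invertible, $x_2=Y$, and $\gamma(f,A,0)=\gamma$.

The maps $g$, $\Psi(X)$ and $L-I$ take their values in $\mathbb Ke$. This gives the component in $V$. By (4), $f(Y)=-\eta e$. The definition of $\Gamma_k$ gives, in both cases,

$$Le=\big(1+\lambda(\psi(\beta)-\kappa)\big)e,\qquad g(Y+\tau e)-g(Y)=\big(\lambda\varphi'(\beta)\tau+\rho(\tau)\big)e .$$

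Formula (6) follows. ∎

*Proof of Theorem 0.2.* (1) Take $K=\infty$. Under (C) we have $m-1=h'(\beta)<0$, so $\lambda=1$. Put $z(t)=Y+(t-\beta)e$ for $\beta\le t<R$. Then $\|z(t)\|=t$, and (2) and (6) give

$$f(z(t))=-h(t)e .$$

In particular $z(t_-)$ and $z(t_+)$ are zeros.

Extend $\ell$ to $E$ by $\ell(e)=1$. Then $\Gamma_k=\ell^{\otimes k}$ on tuples in which one entry is $e$ and the others lie in the span of $Y$ and $e$. For aligned data the other entries may be arbitrary, by Lemma 2.3(1). So (3) and (1) give

$$([z(t),w]f)\,e=\big(1+\psi(\beta)-\kappa-[t,\ell(w)]\varphi\big)e=-([t,\ell(w)]h)\,e$$

for $w=0$, for $w=z(s)$, and, when the data are aligned, for $w=X$. The operators used in the iteration are invertible by Theorem 0.1. By induction $x_k=z(t_k)$ for all $k\ge2$, which gives the required equalities.

(2) We first find a finite even $K$ for which $h>0$ on $[\beta,\infty)$.

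- If $\gamma\beta\ge1$, take $K=2$. Then $m\ge\gamma\beta\ge1$, and (2) applies.
- If $\gamma\beta<1\le\gamma d$, then $\eta\to\infty$ as $K\to\infty$, by Lemma 2.3(2). By (2), $h(\beta+\tau)\ge\eta-\tau+\gamma\tau^2$ for $\tau\ge0$. So any large $K$ will do.
- If $\gamma\beta<1$ and $\gamma d<1$, the function $h_\infty$ belonging to $K=\infty$ is positive on $[\beta,1/\gamma)$, by Lemma 1.1. Choose $T$ in this interval with $h_\infty'(T)>0$. For large $K$ we have $h>0$ on $[\beta,T]$ and $h'(T)>0$. Convexity then gives $h>0$ on $[\beta,\infty)$.

With this $K$, the map $f$ is a polynomial. We claim that the bracket in (6) is positive for all real $\tau$. If $m\ge1$, it equals $\eta+\rho(\tau)$. If $m<1$, it equals $h(\beta+\tau)$, which is positive for $\tau\ge0$ and at least $\eta$ for $\tau\le0$.

By Lemma 4.1, $f$ therefore has no zero in the real span of $X,Y,e$. For $\mathbb K=\mathbb R$ this span is $E$. For $\mathbb K=\mathbb C$ it is closed and contains every iterate that is defined, since $f$ has real coefficients. ∎

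## 5. COMPARISON WITH THE EARLIER α-THEOREMS

In this section we rescale the norm of $E$ so that $\gamma=1$.

*Proof of Theorem 0.3(1).* The function $p(t)=t(1-2t)/(1-t)$ increases on $[0,1-1/\sqrt2]$. Under (Y),

$$b=p(\theta)<0.15768,\qquad0\le r\le\theta\le\frac{5-\sqrt{17}}4<0.22 .$$

From $\beta=b(1-r)/(1-2r)$ we get $0<b\le\beta\le\theta$ and $\delta-b(1-r)=r(2\beta-1)\le0$. The triangle inequalities then give

$$0\le d-r\le2\delta\le2b(1-r),\qquad d+r\le2\beta . \tag{7}$$

In particular $d<1$. By Proposition 0.1,

$$\Omega\le\frac1{1-\beta}-\frac1{1-r}+\varepsilon,\qquad\varepsilon=\frac{\delta(d-r)}{(1-\beta)(1-r)(1-d)} . \tag{8}$$

*Case I.* Here $\alpha\le\beta\Omega+p(\beta)\le b+\beta\varepsilon$. We have

$$\frac{\beta\delta}{(1-\beta)(1-r)}=b-p(\beta)\le b-p(b)=\frac{b^2}{1-b}.$$

By (7), $(d-r)/(1-d)\le2b/(1-2b)$. Therefore

$$\alpha\le b+\frac{2b^3}{(1-b)(1-2b)}<0.1713<3-2\sqrt2 .$$

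Since $\beta<0.22$, we also have $2(1-\beta)^2>1$. So (C) holds.

*Case II.* Here $\alpha\le\beta$, and (8) gives $c\ge2+r/(1-r)-\varepsilon$. Hence

$$\frac{h(t)}t\le\Big(\frac bt-2+\frac1{1-t}\Big)-r\Big(\frac1{1-r}-\frac b{t(1-2r)}\Big)+\varepsilon .$$

Take $t=0.3$, so that $b/t<0.527$. The first bracket is less than $-0.044$. The second is at least $0.3$, because on $[0,0.22]$

$$(1-2r)-0.527(1-r)-0.3(1-r)(1-2r)=0.173-0.573r-0.6r^2>0 .$$

We now bound $\varepsilon$. The hypothesis $d\theta\le r$ gives $d-r\le r(1-\theta)/\theta$. By (7), $(1-r)(1-d)\ge1-2\theta$. Also $1-\beta\ge1-\theta$, and

$$\frac\delta b=1+\frac r{1-2r}-\frac rb\le1-4.5r .$$

Thus

$$\varepsilon\le\frac{\delta r}{\theta(1-2\theta)}=\frac{\delta r}{b(1-\theta)}\le1.3\,r(1-4.5r).$$

Altogether,

$$\frac{h(0.3)}{0.3}\le-0.044+r-5.85r^2\le-0.044+\frac1{23.4}<0 .$$

Since $\beta<0.3$, Lemma 1.1 gives (C). The minimum of $h$ is negative, so $\alpha<(\sqrt c-1)^2$. ∎

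*Proof of Theorem 0.3(2).* In Case I take $\beta=\delta=1/6$ and $d=1/3$. Then $r=0$, $b=1/6<3-2\sqrt2$ and $2d<1$. So the hypotheses of [10, Theorem 4.1] hold. Proposition 0.1 gives $\Omega=3/10$ and $\eta=1/20$, while $\kappa=1/5$. Hence $\alpha=11/60>3-2\sqrt2$, and Theorem 0.2(2) applies. ∎

*Proof of Theorem 0.3(3).* Let $E=\mathbb R^4$ with the $\ell^1$ norm. Let $\beta=5/32$ and $0<\lambda<1$. For $u\in E$ write $s_i=u_1+\dots+u_i$, and define

$$\begin{aligned}
f_1&=u_1-\beta,\\
f_2&=u_2(1-\varphi'(s_1))+\varphi(s_1)-\beta\psi(2\beta),\\
f_3&=u_3(1-\varphi'(s_2))-\varphi(s_2)+\varphi(s_1)+u_2\varphi'(s_1),\\
f_4&=u_4(1-\lambda\varphi'(s_3)).
\end{aligned}$$

We have $Df(0)=I$. Each monomial of degree $k\ge2$ occurs in at most one component. The modulus of its coefficient is at most its coefficient in $s_4^k$, with equality for $u_1^2$. Hence $\gamma(f,I,0)=1$.

The matrix $[u,u']f$ is lower triangular, with diagonal

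$$1,\qquad1-[s_1,s_1']\varphi,\qquad1-[s_2,s_2']\varphi,\qquad1-\lambda[s_3,s_3']\varphi .$$

Start from $x_0=0$ and $x_1=(2\beta,0,0,0)$. Then $x_2=(\beta,0,0,0)$. So $r=0$ and $b=5/32$, and (Y) holds.

First let $K=\infty$, so that $[t,s]\varphi=1/((1-t)(1-s))-1$. We have $f(x_2)=(0,-25/594,0,0)$. The steps with $[x_2,x_1]f$ and $[x_3,x_2]f$ give

$$x_3=(\beta,a,0,0),\qquad x_4=(\beta,a',\sigma,0),$$

where

$$a=\frac{25/594}{1-[2\beta,\beta]\varphi}=\frac{25}{164},\qquad a'=\frac{25/594}{1-\varphi'(\beta)}=\frac{675}{9548},$$

$$\sigma=\frac{a'\rho(a)/a}{1-[\beta+a,\beta]\varphi}=\frac{aa'}{(1-\beta)\big(2(1-\beta)(1-\beta-a)-1\big)}=0.0766\ldots$$

The three operators used so far are invertible, since the divided differences of $\varphi$ on their diagonals are all below $0.73$. The points $x_3$ and $x_4$ do not depend on $\lambda$.

The values of $s_3$ at $x_3$ and $x_4$ are $s=0.3086\ldots$ and $s'=0.3036\ldots$. Hence $[s,s']\varphi>1/0.49-1>1$. For $\lambda=1/[s,s']\varphi$, the operator $[x_4,x_3]f$ is singular, and $x_5$ is not defined.

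These strict inequalities persist for large finite $K$, by continuity. Choosing $\lambda$ in the same way gives a polynomial example. ∎

*Remark 5.1.* Suppose that the data are aligned, so that $r=d$. In Case I we have $\alpha=b$, and $h$ is the universal function of [10]. Theorem 0.1 with $j(k)=k-1$ then gives the convergence and the majorization of [10, Theorem 4.1].

In Case II,

$$h(t)=\Big(b-2t+\frac t{1-t}\Big)-\frac{d\,(t-\beta)}{1-d}.$$

For $d>0$, our function lies strictly below that of [10] on $(\beta,1)$. For example, when $\gamma d=0.1$, condition (C) allows $\gamma\beta_0$ up to $(\sqrt{19}/3-1)^2=0.2051\ldots$. The bounds in [10, Theorems 0.1 and 3.1] are $0.1773\ldots$ and $0.1930\ldots$.

## 6. MISCELLANEOUS

**6.1. Quadratic maps and Lipschitz divided differences.** Here $f:D\subset E\to F$ need not be analytic. For $z,w\in D$, let $[z,w]f$ be bounded operators with $f(z)-f(w)=([z,w]f)(z-w)$. Let $x_0,x_1\in D$ be such that $A=[x_1,x_0]f$ is invertible. Suppose that, for some $M>0$ and all points of $D$,

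$$\|A^{-1}([z',w']f-[z,w]f)\|\le M(\|z'-z\|+\|w'-w\|).$$

For a polynomial map of degree two one can take $M=\gamma(f,A,x_0)$.

**THEOREM 6.1.** *Suppose that*

$$\sqrt{M\beta_0}+\sqrt{M\beta_1}\le1. \tag{9}$$

*Let $t_-$ be the smaller root of $h(t)=\beta_0-(1+M\beta_0-M\beta_1)t+Mt^2$, and suppose that $D$ contains the closed ball $\bar B(x_0,t_-)$. Then $f$ has a zero $\zeta$ for which the conclusions of Theorem* 0.1(2) *hold.*

*If* (9) *fails, some real quadratic map in dimension at most three has the same data $(M,d,\beta_0,\beta_1)$ and no zero.*

*Proof.* Take Case II with $K=2$ and $\gamma=M$. Then $\kappa=M\delta$ and $\eta=M\beta\delta$, and the universal function is the stated one. By (2),

$$h(\beta+\tau)=M\beta\delta-(1-M\beta-M\delta)\tau+M\tau^2 .$$

This has a positive root if and only if $1-M\beta-M\delta\ge2M\sqrt{\beta\delta}$, which is (9).

Normalize $f$ as in Section 2. Lemma 2.1 follows from the Lipschitz hypothesis, since $[t,s]\varphi=M(t+s)$. Lemma 2.2 follows from $\|I-[y,0]f\|\le M\delta$ and $f(y)=([y,0]f-I)y$. The divided differences are bounded on the ball, so $f$ is continuous there. The argument of Section 3 therefore applies.

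If (9) fails, then $h>0$ on $[\beta,\infty)$. We use the real map of Section 4 with $K=2$. ∎

The classical condition $Md+2\sqrt{M\beta_0}\le1$ is the case $\beta_1=d+\beta_0$ of (9). It implies (9) for every other value of $\beta_1$. For $M\beta_0=M\beta_1=1/4$, it forces $d=0$, whereas (9) allows every possible $d$.

**6.2. The coordinatewise divided difference.** For computation in $\mathbb K^N$, [10, Section 8.3] proposes the matrix whose $i$th column is

$$\frac{f(z_1,\dots,z_i,w_{i+1},\dots,w_N)-f(z_1,\dots,z_{i-1},w_i,\dots,w_N)}{z_i-w_i}, \tag{10}$$

with a partial derivative when $z_i=w_i$. For $N\ge2$ this is in general not the integral divided difference, as the function $z_1z_2$ shows.

To cover it, we allow the maps $G_k$ in the expansion of Section 2 to be nonsymmetric, and we take (3) as the definition of the divided difference. This is the formula for the difference-differential operator of noncommutative power series; see [5]. The identity $f(z)-f(w)=([z,w]f)(z-w)$ holds by telescoping. The number $\gamma$ now bounds $\|G_k\|^{1/(k-1)}$ for the chosen $G_k$.

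**THEOREM 6.2.** *For the class of all such expansions, Theorems* 0.1 *and* 0.2 *hold with $\eta=\beta_0\Omega$. In particular, in Case* II *the exact criterion for this class is* (C) *with $\alpha=\gamma\beta_0$, for every triangle.*

*Proof.* Once (3) is given, the proof of Theorem 0.1 uses symmetry only to bound $f(y)$ in Lemma 2.2. Without symmetry, (4) gives

$$\|f(y)\|\le\|\Psi(x)-\Psi(y)\|\,\beta\le\beta\Omega .$$

In Section 4, take $P_k=Q_{k-1}\otimes\ell$. Then $\|P_k\|\le1$ and $P_k(Y^k)-P_k(X^{k-1},Y)=\beta\omega_{k-1}$. The rest of that section is unchanged, with $\beta\omega_n$ in place of $\nu_n$. ∎

To obtain (10), write each monomial of the Taylor series at $x_0$ as $z_{i_1}\cdots z_{i_k}$ with $i_1\le\dots\le i_k$. Represent it by the multilinear form

$$(v^{(1)},\dots,v^{(k)})\mapsto v^{(1)}_{i_1}\cdots v^{(k)}_{i_k}.$$

For the monomial $\prod_pz_p^{\mu_p}$, the coefficient of $v_i$ in (3) is then

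$$\prod_{p<i}z_p^{\mu_p}\cdot\frac{z_i^{\mu_i}-w_i^{\mu_i}}{z_i-w_i}\cdot\prod_{p>i}w_p^{\mu_p},$$

which is (10).

For the maximum norm, the intermediate points in (10) stay in the ball $B(x_0,1/\gamma)$. Moreover, $\|G_k\|$ is at most the largest sum of the moduli of the Taylor coefficients of degree $k$ in a component of $A^{-1}f$. With $\gamma$ computed from these sums and $\eta=\beta_0\Omega$, condition (C) therefore certifies the iterations based on (10), in every dimension $N$. The converse in Theorem 6.2 concerns the whole class of expansions; we do not claim it for the operator (10) alone.
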